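\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\coh}{\operatorname{coh}}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gq}{\gamma_{\mathrm Q}}
\newcommand{\gc}{\gamma_{\mathrm C}}

\begin{document}

\title{Exponential Quantum Advantage in the Sample Complexity\\ of Distribution-Free Learning}
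\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam and de Wolf proved that quantum examples save at most a constant factor over classical examples in the PAC and agnostic models. We show that this does not extend to distribution-free learning in general. Two standard problems are learning under \emph{covariate shift} with density ratio at most $B$, and learning the best \emph{treatment rule} from observational data in which each treatment is given with unknown probability at least $\kappa$. If the target lies in a class of VC dimension $d$, then
$$
O\Big(\frac{B\,(d+\log(1/\delta))}{\eps^2}\Big)\qquad\mbox{and}\qquad O\Big(\frac{d+\log(1/\delta)}{\kappa\,\eps^2}\Big)
$$
quantum examples suffice, respectively, under all distributions on $\bits^n$. Both bounds are optimal. Classical learners need $\Omega(2^{n/2})$ examples for either problem, already for halfspaces or decision trees, and even for a class of four concepts.

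We also determine when such gaps occur. Consider any model that treats the two labels symmetrically and is defined by a promise on the observations at each input. We associate with it a number $\gq$, the least squared Bures distance between two mixtures of label states, and show that the quantum sample complexity is
$$
\widetilde\Theta\Big(\frac{d+\log(1/\delta)}{\gq}\Big)
$$
for every class that ignores logarithmically many of its input bits (up to a constant factor in $\eps$). The classical sample complexity obeys the same formula with the density matrices replaced by their diagonals. The two numbers coincide whenever the promise is \emph{convex}, which accounts for the known equalities. For non-convex promises their ratio can be infinite.
\end{abstract}

\section{Introduction}

\subsection{Distribution-free learning from quantum examples}

A learner is \emph{distribution-free} if it has to succeed whatever the distribution $D$ of its inputs $x\in\bits^n$ is. In Valiant's PAC model~\cite{Val84} it sees examples $(x,c(x))$ for an unknown concept $c$ from a known class $\C$, and with probability $1-\delta$ it must find a hypothesis of error at most $\eps$. If $\C$ has VC dimension $d$, this takes $\Theta((d+\log(1/\delta))/\eps)$ examples~\cite{BEHW89,EHKV89,Han16}. In the agnostic model the labels are arbitrary, and $\eps$ is replaced by $\eps^2$~\cite{Sim96,Tal94}.

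Bshouty and Jackson~\cite{BJ99} proposed to give the learner \emph{quantum examples}, superpositions whose amplitudes are the square roots of the probabilities. Under the uniform distribution these can be much more useful than random examples. Arunachalam and de Wolf~\cite{AdW18} proved that for distribution-free learners they are not: both bounds above remain optimal.

This is often summarized by saying that quantum examples only save samples when the distribution is fixed. However, PAC and agnostic learning are just two distribution-free models, and in both of them classical learners already do well. There are other well-studied models in which finite VC dimension is of no use to a classical learner. We describe two of them.

\subsubsection{Covariate shift}\label{sec:introshift}

Training data often come from a different population than the one we care about~\cite{Shi00}. Let $P$ (the source) and $Q$ (the target) be unknown distributions on $\bits^n$, and let $f:\bits^n\to\bits$ be an unknown labeling. We are promised that $Q(x)\le B\cdot P(x)$ for all $x$, and that some $c\in\C$ agrees with $f$ on the support of $Q$. The learner gets $T$ labeled examples from $P$ and $T$ unlabeled examples from $Q$. In the quantum case these are copies of
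$$
\sum_x\sqrt{P(x)}\ket{x,f(x)}\qquad\mbox{and}\qquad\sum_x\sqrt{Q(x)}\ket{x}.
$$
With probability $1-\delta$ it must output an $h$ with $\Pr_{x\sim Q}[h(x)\ne f(x)]\le\eps$.

These assumptions look generous. Yet Ben-David and Urner~\cite{BU12} showed that the classical sample complexity grows at least like the square root of the domain size, even for the simplest classes. The learner cannot tell which of its labeled examples are relevant to the target.

\subsubsection{Treatment choice from observational data}\label{sec:introtreat}

A patient with features $x\sim D$ receives treatment $a\in\bits$ with probability $\pi_a(x)$, and then recovers ($r=1$) with probability $p_a(x)$. All of $D,\pi_a,p_a$ are unknown. We are promised that $\pi_0(x),\pi_1(x)\ge\kappa$, and that some $c\in\C$ is an optimal rule, meaning $p_{c(x)}(x)\ge p_{1-c(x)}(x)$ for all $x$. An example is a record $(x,a,r)$, or the state $\sum\sqrt{\Pr[x,a,r]}\ket{x,a,r}$. With probability $1-\delta$ the learner must output a rule $h$ whose recovery rate $\Ex_x[p_{h(x)}(x)]$ is within $\eps$ of optimal.

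If the $\pi_a$ are known, as in a randomized trial, or can be estimated well, then the VC dimension controls the sample complexity~\cite{KT18,AW21}. Without assumptions on how $\pi_a$ and $p_a$ depend on $x$, there is a curse of dimensionality~\cite{RR97}. Its source is Simpson's paradox: a treatment that is better for every patient may look worse overall, because it is mostly given to the sickest.

\subsection{Our results}

\subsubsection{Exponential separations}

Quantum examples remove both obstacles. For every class of VC dimension $d$, we show that
\begin{equation}\label{eq:two}
O\Big(\frac{B\,(d+\log(1/\delta))}{\eps^2}\Big)\qquad\mbox{and}\qquad O\Big(\frac{d+\log(1/\delta)}{\kappa\,\eps^2}\Big)
\end{equation}
quantum examples suffice for covariate shift and for treatment choice, respectively (Theorems~\ref{thm:shift} and~\ref{thm:treat}). Neither bound can be improved. The second one is optimal even for randomized trials, so quantum observational data are as good as experimental data.

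In contrast, for constant $B\ge3$, $\kappa\le1/3$ and small constants $\eps,\delta$, classical learners need $\Omega(2^{n/2})$ examples as soon as $\C$ contains the four functions $0$, $1$, $x_1$ and $1-x_1$. This covers halfspaces, conjunctions, decision trees and DNF formulas. The separations are unconditional. The quantum learners only use copies of examples, and have no access to queries or to a state-preparation circuit.

\subsubsection{A characterization}

Why do quantum examples help here and not in the PAC and agnostic models? To answer this we put all of these problems in one framework. In a \emph{local model}, an example consists of $x\sim D$ and an observation $y$ drawn from some distribution $\eta_x$. The model specifies which distributions $\eta_x$ are allowed when $c(x)=0$ and when $c(x)=1$, and what it costs to deviate from $c(x)$. An adversary makes an allowed choice separately for each $x$. Any noise process that acts on each label separately is of this form.

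Write $\ket\eta=\sum_y\sqrt{\eta(y)}\ket y$. Take a mixture $A_0$ of states $\ket\eta$ allowed for label 0, and a mixture $A_1$ of states allowed for label 1, with total weight at most 1 and total cost at least $\eps$. Let $\gq(\eps)$ be the least possible squared Bures distance between $A_0$ and $A_1$. Define $\gc(\eps)$ in the same way from the diagonals of $A_0$ and $A_1$. Our main theorem (Theorems~\ref{thm:upper} and~\ref{thm:lower} together) says that the quantum sample complexity $T$ satisfies
\begin{equation}\label{eq:main}
\Omega\Big(\frac{d+\log(1/\delta)}{\gq(K\eps)}\Big)\ \le\ T\ \le\ O\Big(\frac{d\log(2/\gq(\eps/2))+\log(1/\delta)}{\gq(\eps/2)}\Big),
\end{equation}
where $K$ is an absolute constant, and that the classical sample complexity satisfies the same bounds with $\gc$. Nothing depends on the size of the set of observations.

The upper bound always holds. For the lower bound we assume that $\delta\le1/5$, and that the model is symmetric in the two labels or has all costs equal to 1. We also assume that $\C$ shatters large blocks of inputs rather than single points, as happens when its concepts ignore $O(\log(1/(\eps\delta\gq)))$ of their input bits. The logarithm in Eq.~\eqref{eq:main} cannot be dropped in the classical case, because Massart noise requires it for some classes~\cite{MN06}.

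\begin{center}
\begin{tabular}{l|c|c}
model & $\gc(\eps)$ & $\gq(\eps)$\\ \hline
PAC & $\eps$ & $\eps$\\
classification noise or Massart noise of rate $\nu$ & $\Theta((1-2\nu)^2\eps)$ & $\Theta((1-2\nu)^2\eps)$\\
agnostic & $\Theta(\eps^2)$ & $\Theta(\eps^2)$\\ \hline
treatment choice & $0$ & $\Theta(\kappa\eps^2)$\\
covariate shift (source and target pooled) & $0$ & $\Theta(\eps^2/B)$
\end{tabular}
\end{center}

The first three models are \emph{convex}: an average of allowed distributions is allowed. We show that $\gq=\gc$ in every convex model, and that no assumption about blocks is needed there. This gives the PAC, agnostic and classification-noise lower bounds of~\cite{AdW18} as special cases. Eq.~\eqref{eq:main} also answers the question in that paper about other noise models, for all noise that acts on each label separately.

\subsubsection{Proof ideas}

If $\eta_x$ varies wildly with $x$ and no input is seen twice, then a classical learner only sees averages of the $\eta_x$. It cannot tell a model from its convex hull. A quantum learner sees averages of the matrices $\proj{\eta_x}$ instead, and these retain every inequality that is quadratic in the amplitudes. The statement ``treatment 0 is better than treatment 1'' is such an inequality, since it is the sign of a $2\times2$ determinant.

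For the upper bound in Eq.~\eqref{eq:main}, a minimax argument produces one observable on the observation register that works against all choices of the adversary. The learner measures $x$, measures this observable, and picks the concept that fits the outcomes best.

The lower bound has to rule out any gain from interference between inputs, or from joint measurements on many examples. We support $D$ on a random sparse set, and give the learner a Poisson number of examples. Its state then becomes a tensor product with one factor per input, each close to the vacuum, and the problem reduces to a fidelity estimate for a single factor.

In covariate shift, source and target examples arrive separately. We merge them into superpositions with a common but unknown relative phase, and then find that phase using the fact that all amplitudes are nonnegative.

\subsection{Related work}

See~\cite{Cha26} for a recent survey. Bab Hadiashar, Nayak and Sinha~\cite{BNS24} gave an information-theoretic proof of the optimal bounds of~\cite{AdW18}. Mohan and Tewari~\cite{MT25} proved similar negative results for multiclass and online learning, and Nayak and Sinha~\cite{NS24} for proper learning. Salmon, Strelchuk and Gur~\cite{SSG24} obtained a quadratic saving in $1/\eps$ when the learner can run the state-preparation circuit and its inverse, and Isogai, Yoshida and Murao~\cite{IYM26} showed that the inverse is necessary. Oliveira~\cite{Oli26} found an exponential gap under the uniform distribution, for error exponentially close to $1/2$. Coherent label noise was known to help with running time, for parities~\cite{CSS15}. Ried et al.~\cite{RAV15} showed a quantum advantage in inferring the causal relation between two quantum systems, which is a different task from ours. We know of no earlier exponential separation in sample complexity for distribution-free learning of Boolean concepts from copies of examples.

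Several of our tools have precedents. Measuring the difficulty of a statistical problem by the Hellinger distance between convex sets goes back to Le Cam~\cite{LC73} and Donoho and Liu~\cite{DL91}, and our minimax step is modeled on Juditsky and Nemirovski~\cite{JN09}. Our lower bound uses Assouad's hypercube argument~\cite{Ass83}. That a random sparse support hides coherence underlies the pseudorandomness of subset states~\cite{GB23,JMW23}, and random padding is used for a similar purpose in~\cite{NS24}. The observable in Section~\ref{sec:treat} comes from the formula for the concurrence of two qubits~\cite{HW97}, which is linear in the state when amplitudes are real~\cite{CFR01}. The merging step in Section~\ref{sec:shift} is the mechanism by which independent condensates interfere~\cite{JY96}; see~\cite{GZ25} for a use in cryptography.

\subsection{Organization}

Section~\ref{sec:prelim} defines local models and the numbers $\gq,\gc$. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Eq.~\eqref{eq:main}. Section~\ref{sec:sep} proves the separations and shows a limit on them. Section~\ref{sec:conc} lists open questions.

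\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The domain is $X=\bits^n$, and a concept class $\C$ is a set of functions $c:X\to\bits$. We say that $\C$ \emph{shatters $k$ blocks of size $M$} if there are $k$ disjoint $M$-element subsets of $X$ such that each of the $2^k$ labelings that are constant on every block is realized by some $c\in\C$. The VC dimension is the largest such $k$ for $M=1$. If $\C$ has VC dimension $k$ and its concepts all ignore the same $m$ bits, then it shatters $k$ blocks of size $2^m$.

For a distribution $\eta$ on a finite set $Y$ we write $\ket\eta=\sum_y\sqrt{\eta(y)}\ket y$. For a matrix $A$, we write $\|A\|$ for the operator norm, $\|A\|_1$ for the trace norm, and $\diag A$ for $A$ with its off-diagonal entries set to zero. All constants hidden in $O$ and $\Omega$ are absolute.

\subsection{Local learning models}

Fix a finite set $Y$ of observations. A \emph{type} is a triple $t=(b,\eta,w)$, consisting of a label $b\in\bits$, a distribution $\eta$ on $Y$, and a cost $w\in[-1,1]$. A \emph{local model} $\N=\N_0\cup\N_1$ is any set of types, where $\N_b\neq\emptyset$ consists of those with label $b$.

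An \emph{instance} consists of a concept $c\in\C$, a distribution $D$ on $X$, and for each $x$ a type $(c(x),\eta_x,w_x)\in\N$. A classical example is a pair $(x,y)$ with $x\sim D$ and $y\sim\eta_x$. A quantum example is the state
$$
\ket\psi=\sum_x\sqrt{D(x)}\ket x\ket{\eta_x}.
$$
The error of a hypothesis $h:X\to\bits$ is
$$
\err(h)=\sum_{x:\,h(x)\ne c(x)}D(x)\,w_x .
$$
An algorithm is an \emph{$(\eps,\delta)$-learner} for $\C$ in $\N$ if:
\begin{quote}
On every instance, it outputs an $h$ with $\err(h)\le\eps$ with probability at least $1-\delta$.
\end{quote}
Our learners always output an $h\in\C$, while our lower bounds allow any $h$.

With $Y=\bits$ we get the familiar models. In the PAC model $\eta(b)=1$ and $w=1$. Under classification noise of rate $\nu<1/2$ we have $\eta(b)=1-\nu$ and $w=1$, and under Massart noise $\eta(b)\ge1-\nu$ and $w=1$. In the agnostic model $\eta$ is arbitrary and $w=\eta(b)-\eta(1-b)$. There $\err(h)$ is the misclassification probability of $h$ minus that of $c$, and $c$ may be the best concept in $\C$.

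A model is \emph{convex} if $\N_0$ and $\N_1$ are convex as sets of pairs $(\eta,w)$. It is \emph{symmetric} if there is an involution $\sigma$ of $Y$ such that $(b,\eta,w)\in\N$ implies $(1-b,\eta\circ\sigma,w)\in\N$. It is \emph{balanced} if it is symmetric or all its costs equal 1. The four models above are convex and balanced.

\subsection{Quantum information theory}

For positive semidefinite operators $A,A'$ of finite trace, the fidelity is $F(A,A')=\|\sqrt A\sqrt{A'}\|_1$, and the \emph{Bures distance} $\beta$ is given by
$$
\beta(A,A')^2=\Tr A+\Tr A'-2F(A,A').
$$
The next two facts are standard; see~\cite[Chapter~3]{Wat18}, and~\cite{FC95} for item~3.

\begin{fact}\label{fact:bures}
\begin{enumerate}
\item $\beta(A,A')$ is the least Euclidean distance between purifications of $A$ and $A'$. It is a metric, and it does not increase under quantum channels.
\item $\beta^2$ is homogeneous of degree 1 and subadditive in the pair $(A,A')$. It is additive over orthogonal direct sums.
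\item In finite dimension there is an orthonormal basis in which the diagonal entries $a_j,a_j'$ of $A,A'$ satisfy $\sum_j(\sqrt{a_j}-\sqrt{a_j'})^2=\beta(A,A')^2$.
\item $\beta(A,A')^2\le\|A-A'\|_1\le\beta(A,A')\,(\sqrt{\Tr A}+\sqrt{\Tr A'})$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:test}
Fidelity is multiplicative under tensor products. If we apply the same measurement to two states of fidelity $F$ and Bures distance $\beta$, then the probability of any event differs by at most $\sqrt{1-F^2}\le\beta$. In particular, the two error probabilities of a test between the states add up to at least $1-\sqrt{1-F^2}\ge F^2/2$.
\end{fact}

The \emph{coherent state} of a vector $v$ is the unit vector
$$
\coh(v)=e^{-\|v\|^2/2}\bigoplus_{k\ge0}\frac{v^{\otimes k}}{\sqrt{k!}}
$$
in the symmetric Fock space. Measuring $k$ gives a Poisson random variable of mean $\|v\|^2$, and leaves $k$ copies of $v/\|v\|$. We write $\ket\vac=\coh(0)$. For real vectors, $\langle\coh(v),\coh(v')\rangle=e^{-\|v-v'\|^2/2}$. The Fock space of a direct sum is canonically the tensor product of the Fock spaces, and under this identification $\coh(\bigoplus_xv_x)=\bigotimes_x\coh(v_x)$.

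\subsection{The modulus of a model}

A \emph{weighting} is a finitely supported function $\lambda:\N\to[0,1]$ with $\sum_t\lambda(t)\le1$. For $b\in\bits$ it determines
$$
A_b=\sum_{t\in\N_b}\lambda(t)\proj{\eta_t}\qquad\mbox{and}\qquad W_b=\sum_{t\in\N_b}\lambda(t)\,w_t .
$$
For $\eps>0$, the \emph{quantum modulus} and the \emph{classical modulus} of $\N$ are
\begin{align*}
\gq(\eps)&=\inf\{\beta(A_0,A_1)^2:\ W_0+W_1\ge\eps\},\\
\gc(\eps)&=\inf\{\beta(\diag A_0,\diag A_1)^2:\ W_0+W_1\ge\eps\},
\end{align*}
where the infima are over weightings. If no weighting qualifies, then every hypothesis has error below $\eps$, and we set both moduli to $\infty$. Otherwise $\gc(\eps)\le\gq(\eps)\le1$.

\begin{claim}\label{claim:convex}
If $\N$ is convex, then $\gq=\gc$.
\end{claim}

\begin{proof}
Given $\lambda$, let $\ell_b$ be its total weight on $\N_b$, and move all this weight to the average type $(b,\bar\eta_b,\bar w_b)\in\N_b$. This does not change $W_b$ or $\diag A_b$. The new matrices have rank at most one, and their Bures distance is $\|\sqrt{\ell_0}\ket{\bar\eta_0}-\sqrt{\ell_1}\ket{\bar\eta_1}\|=\beta(\diag A_0,\diag A_1)$.
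\end{proof}

Under classification or Massart noise, the square of this distance is at least $(\ell_0+\ell_1)(1-2\sqrt{\nu(1-\nu)})$, with equality for equal weights and noise exactly $\nu$. This gives the first two rows of the table in the introduction. For the agnostic model, weights $1/2$ on the types with $\eta(b)=(1+\eps)/2$ show $\gq(\eps)\le\eps^2$, and Lemma~\ref{lem:linear} below shows $\gq(\eps)\ge\eps^2/2$.

\subsection{Known results}

\begin{fact}[Sauer's lemma; see~\cite{BEHW89}]\label{fact:sauer}
A class of VC dimension $d\geq 1$ labels any $m\ge d$ points in at most $(em/d)^d$ ways.
\end{fact}

\begin{theorem}[\cite{Tal94}]\label{thm:uc}
Let $\C$ have VC dimension $d\geq 1$, and let $(x_i,s_i)_{i\le T}$ be independent copies of a random pair $(x,s)\in X\times\{-1,0,1\}$. There is a $T=O((d+\log(1/\delta))/\theta^2)$ such that, with probability at least $1-\delta$, every $h\in\C$ satisfies
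$\big|\frac1T\sum_i(-1)^{h(x_i)}s_i-\Ex[(-1)^{h(x)}s]\big|\le\theta$.
\end{theorem}

This is the uniform convergence theorem applied to the sets $\{(x,s):(-1)^{h(x)}s=1\}$ and to the sets $\{(x,s):(-1)^{h(x)}s=-1\}$. Both families have VC dimension at most $d$.

\section{Upper bounds from a single observable}\label{sec:upper}

Let $H$ be a Hermitian matrix on $\mathbb C^Y$ with $\|H\|\le1$. The \emph{$H$-learner} measures the first register of the $i$-th example to get $x_i$, and measures $H$ on the second register to get an eigenvalue $s_i\in[-1,1]$. It outputs an $h\in\C$ that maximizes $\sum_i(-1)^{h(x_i)}s_i$. If $H$ is diagonal, this needs only classical examples.

\subsection{The general upper bound}

\begin{theorem}\label{thm:upper}
Let $\N$ be a local model, let $\C$ have VC dimension $d\ge1$, and suppose $\gamma=\gq(\eps/2)$ is positive and finite. Then there is a quantum $(\eps,\delta)$-learner for $\C$ in $\N$ that uses
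$O\big((d\log(2/\gamma)+\log(1/\delta))/\gamma\big)$
examples. The same holds for classical learners with $\gamma=\gc(\eps/2)$.
\end{theorem}

We first find the observable.

\begin{lemma}\label{lem:obs}
Let $\gamma=\gq(\eps/2)<\infty$. There is a Hermitian $H$ with $\|H\|\le1$ such that every $(b,\eta,w)\in\N$ satisfies
\begin{equation}\label{eq:obs}
\bra\eta\,2(-1)^bH-H^2\,\ket\eta\ \ge\ \gamma\Big(\frac{2w}{\eps}-1\Big).
\end{equation}
For $\gamma=\gc(\eps/2)$ there is a diagonal $H$ with this property.
\end{lemma}

\begin{proof}
The matrices $H$ range over a compact set, and each type imposes a closed condition. So it suffices to satisfy any finite set of types. For a weighting $\lambda$ of total weight 1 on such a set, let $W=W_0+W_1$. The $\lambda$-average of the difference between the two sides of Eq.~\eqref{eq:obs} is
$$
\Phi(H,\lambda)=2\Tr\big(H(A_0-A_1)\big)-\Tr\big(H^2(A_0+A_1)\big)-\gamma\,(2W/\eps-1).
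$$
This is concave in $H$ and affine in $\lambda$. By the minimax theorem, it is enough to show that $\max_H\Phi(H,\lambda)\ge0$ for each $\lambda$.

Take the basis of Fact~\ref{fact:bures}(3) for $A_0,A_1$. Let $H$ be diagonal in this basis, with entries $(a_j-a_j')/(a_j+a_j')$, where $0/0=0$. The first two terms of $\Phi$ add up to
$$
\sum_j\frac{(a_j-a_j')^2}{a_j+a_j'}\ \ge\ \sum_j\Big(\sqrt{a_j}-\sqrt{a_j'}\Big)^2=\beta(A_0,A_1)^2 .
$$
If $W\le\eps/2$, then the last term of $\Phi$ is nonnegative and we are done. Otherwise, scaling $\lambda$ by $\eps/(2W)$ gives a weighting of total cost $\eps/2$. Hence $\beta(A_0,A_1)^2\ge2\gamma W/\eps$, and again $\Phi\ge0$.

For $\gc$, restrict to diagonal $H$ and use the standard basis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the $H$-learner on $T$ examples, with $H$ from Lemma~\ref{lem:obs}. For $h\in\C$ define
$$
z_h(x,s)=(-1)^{c(x)}\,s\cdot1_{[h(x)\ne c(x)]}\in[-1,1].
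$$
The output $h$ scores at least as well as $c$, so $\sum_iz_h(x_i,s_i)\le0$. Multiplying Eq.~\eqref{eq:obs} by $D(x)$ and summing over the $x$ with $h(x)\ne c(x)$ gives
$\Ex[2z_h-z_h^2]\ge\gamma(2\err(h)/\eps-1)$.
Call $h$ \emph{bad} if $\Ex[2z_h-z_h^2]>\gamma$. Every $h$ with $\err(h)>\eps$ is bad, so it remains to bound the probability $q$ that some bad $h$ has $\sum_iz_h(x_i,s_i)\le0$. We use symmetrization.

Fix a bad $h$, and write $z=z_h$ and $v=\Ex[z^2]$. The random variable $z-z^2/4$ has mean $\mu>\gamma/2+v/4$ and variance at most $25v/16$. Note that $\mu^2\ge\gamma v/2$. By Chebyshev's inequality, if $T\gamma\ge25$, then its sum over $T$ fresh samples is at least $T\mu/2\geq T\gamma/4$ with probability at least $1/2$. Writing $z_i$ and $z_i'$ for the values on the original and the fresh samples, we get
$$
\frac q2\ \le\ \Pr\Big[\exists h\in\C:\ \sum_{i=1}^T\big(z_i'-z_i'^2/4-z_i\big)\ge T\gamma/4\Big].
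$$
The right-hand side does not change if we swap the $i$-th original and fresh samples with probability $1/2$, independently for each $i$. Fix the $2T$ samples and $h$, and let $U_i$ be the $i$-th summand after the random swap. Then $\Ex[U_i]=-(z_i^2+z_i'^2)/8$ and $U_i^2\le3(z_i^2+z_i'^2)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $\Ex[e^{U_i/24}]\le1$. So $\sum_iU_i\ge T\gamma/4$ has probability at most $e^{-T\gamma/96}$. By Fact~\ref{fact:sauer},
$$
q\le2\,(2eT/d)^d\,e^{-T\gamma/96},
$$
which is at most $\delta$ for $T$ as in the theorem.
\end{proof}

\subsection{A bound without the logarithm}

\begin{lemma}\label{lem:linear}
Suppose $H$ is Hermitian, $\|H\|\le1$, and $(-1)^b\bra\eta H\ket\eta\ge\mu w$ for all $(b,\eta,w)\in\N$, where $\mu>0$. Then $\gq(\eps)\ge\mu^2\eps^2/2$, and every class of VC dimension $d\ge1$ has a quantum $(\eps,\delta)$-learner in $\N$ that uses $O((d+\log(1/\delta))/(\mu\eps)^2)$ examples.
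\end{lemma}

\begin{proof}
By Fact~\ref{fact:bures}(4), every weighting has $\mu(W_0+W_1)\le\Tr(H(A_0-A_1))\le\sqrt2\,\beta(A_0,A_1)$. This proves the first part. For the second, run the $H$-learner after rounding each $s_i$ randomly to $\pm1$, preserving its mean. By Theorem~\ref{thm:uc} with $\theta=\mu\eps$, with probability at least $1-\delta$ the output satisfies
$2\mu\err(h)\le\Ex[((-1)^{c(x)}-(-1)^{h(x)})s]\le2\mu\eps$.
\end{proof}

\section{Lower bounds from coherent states}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ such that the following holds for every balanced model $\N$, and all $d\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/5]$.
\begin{enumerate}
\item If $\C$ shatters $d+1$ blocks of size $M\ge(4/(\eps^2\delta))^6$, then quantum and classical $(\eps,\delta)$-learners for $\C$ in $\N$ need, respectively,
$$
\Omega\Big(\min\Big\{\frac{d+\log(1/\delta)}{\gq(K\eps)},\ dM^{1/3}\Big\}\Big)
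\quad\mbox{and}\quad
\Omega\Big(\min\Big\{\frac{d+\log(1/\delta)}{\gc(K\eps)},\ dM^{1/2}\Big\}\Big)
$$
examples.
\item If $\N$ is convex and $\C$ has VC dimension $d+1$, then quantum $(\eps,\delta)$-learners need $\Omega((d+\log(1/\delta))/\gc(K\eps))$ examples.
\end{enumerate}
Moreover, let $t_0\in\N_0$ be any type of nonnegative cost. The bounds hold even for learners that only succeed on instances in which some input of type $t_0$ has probability at least $1/2$.
\end{theorem}

We prove two lemmas first.

\subsection{Balancing the costs}

\begin{lemma}\label{lem:balance}
Let $\N$ be balanced, and let $\lambda$ be a weighting with $W_0+W_1\ge\theta>0$. Then there is a weighting $\lambda'$ with $W_0',W_1'\ge\theta/4$ and $\beta(A_0',A_1')^2\le4\beta(A_0,A_1)^2$. The same inequality holds for the diagonals.
\end{lemma}

\begin{proof}
If $\N$ is symmetric, average $\lambda$ with its mirror image. Viewing $\sigma$ as a permutation matrix, this gives $A_b'=(A_b+\sigma A_{1-b}\sigma)/2$ and $W_0'=W_1'\ge\theta/2$. By Fact~\ref{fact:bures}(2), the distance does not increase.

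If all costs are 1, then $W_b=\Tr A_b$. Scale $\lambda$ down so that $W_0+W_1=\theta$. If both are at least $\theta/4$, we are done. Otherwise the squared distance is at least $(\sqrt{W_0}-\sqrt{W_1})^2\ge\theta/8$. In that case put weight $\theta/4$ on one arbitrary type of each label, which gives squared distance at most $\theta/2$.
\end{proof}

\subsection{The state of a single input}

Fix a weighting $\lambda$, and let $\ell_b=\Tr A_b$. For $p\in(0,1]$ and $\alpha\geq0$ with $\alpha^2\le1/2$, let $\omega_b$ be the mixed state that equals $\coh(\alpha\ket{\eta_t})$ with probability $p\lambda(t)$ for each $t\in\N_b$, and equals $\ket\vac$ with the remaining probability $1-p\ell_b$. Let $\widehat\omega_b$ be the classical state obtained from $\omega_b$ by measuring the number of particles at each $y\in Y$.

\begin{lemma}\label{lem:site}
There is an absolute constant $C_0\ge1$ such that
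$$
\beta(\omega_0,\omega_1)^2\le C_0\,p\alpha^2\big(\beta(A_0,A_1)^2+\max\{p,\alpha^2\}\big),
$$
and, if $p=1$,
$$
\beta(\widehat\omega_0,\widehat\omega_1)^2\le C_0\,\alpha^2\big(\beta(\diag A_0,\diag A_1)^2+\alpha^2\big).
$$
\end{lemma}

\begin{proof}
We compare $\omega_b$ with the state
$$
\omega_b'=(1-p\alpha^2\ell_b)\proj\vac\ \oplus\ p\alpha^2A_b,
$$
which has at most one particle and no coherence with the vacuum. By Fact~\ref{fact:bures}(2), $\beta(\omega_0',\omega_1')^2\le p\alpha^2\beta(A_0,A_1)^2+O(p^2\alpha^4)$. So the first bound follows from the triangle inequality once we show
\begin{equation}\label{eq:close}
\beta(\omega_b,\omega_b')=O(p\alpha+\sqrt p\,\alpha^2).
\end{equation}

Introduce an ancilla with orthonormal vectors $\ket\bot$ and $\ket t$, for $t$ in the support of $\lambda$. Then $\omega_b$ has the purification
\begin{align*}
\Omega&=\sqrt{1-p\ell_b}\,\ket\vac\ket\bot+\sum_{t\in\N_b}\sqrt{p\lambda(t)}\,\coh(\alpha\ket{\eta_t})\ket t\\
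&=\ket\vac\otimes u\ +\ \sqrt p\,\alpha\,e^{-\alpha^2/2}\,V\ +\ R.
\end{align*}
Here $V=\sum_{t\in\N_b}\sqrt{\lambda(t)}\ket{\eta_t}\ket t$ purifies $A_b$. The part $R$ with two or more particles has norm at most $\sqrt p\,\alpha^2$. Finally,
$$
u=\sqrt{1-p\ell_b}\,\ket\bot+e^{-\alpha^2/2}\sum_{t\in\N_b}\sqrt{p\lambda(t)}\,\ket t .
$$
We have $\|u\|^2=1-p\ell_b(1-e^{-\alpha^2})\ge1/2$, and the component of $u$ orthogonal to $\ket\bot$ has norm at most $\sqrt p$. So there is a rotation $U$ of the ancilla with $Uu=\|u\|\,\ket\bot$ and $\|U-I\|\le2\sqrt p$.

Now compare $(I\otimes U)\Omega$ with $\sqrt{1-p\alpha^2\ell_b}\,\ket\vac\ket\bot+\sqrt p\,\alpha V$, which purifies $\omega_b'$. Their vacuum parts differ by $O(p\alpha^4)$. Their one-particle parts differ by at most $\sqrt p\,\alpha(2\sqrt p+\alpha^2/2)$. Their remaining parts differ by at most $\sqrt p\,\alpha^2$. This proves Eq.~\eqref{eq:close}.

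For the second bound, given type $t$ the particle numbers are independent Poisson variables with means $\alpha^2\eta_t(y)$. Hence $\widehat\omega_b$ is within $O(\alpha^4)$ in trace norm of $(1-\alpha^2\ell_b)\proj\vac\oplus\alpha^2\diag A_b$. By Fact~\ref{fact:bures}(4) their Bures distance is $O(\alpha^2)$, and we finish as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\zeta=1/(200C_0)$ and $K=120/\zeta$. We may assume that the moduli at $K\eps$ are finite. Consider a learner that uses $T$ examples. We treat the quantum and classical cases of part~1 together, and return to part~2 at the end.

By Lemma~\ref{lem:balance}, there is a weighting $\lambda$ with
\begin{equation}\label{eq:costs}
\zeta W_0,\ \zeta W_1\ \ge\ 30\eps
\end{equation}
whose squared distance exceeds $4\gq(K\eps)$, respectively $4\gc(K\eps)$, by an arbitrarily small amount at most. In particular a type $t_0\in\N_0$ of nonnegative cost exists. We choose the following parameters.
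\begin{center}
\begin{tabular}{l|c|c|c}
 & $p$ & $g$ & we may assume\\ \hline
quantum & $M^{-1/3}$ & $\beta(A_0,A_1)^2+M^{-1/3}$ & $T\le dM^{1/3}$\\
classical & $1$ & $\beta(\diag A_0,\diag A_1)^2+M^{-1/2}$ & $T\le dM^{1/2}$
\end{tabular}
\end{center}
Note that $g\le2$. Part~1 follows if we show
\begin{equation}\label{eq:goal}
Tg=\Omega(d+\log(1/\delta)).
\end{equation}

\paragraph{A random instance.}
Let $S_0,\ldots,S_d$ be the shattered blocks, and $S=S_1\cup\cdots\cup S_d$. For $a\in\bits^d$, let $c_a\in\C$ have label 0 on $S_0$ and label $a_j$ on $S_j$. Give one point of $S_0$ type $t_0$ and mass 1. Independently for each $j\geq1$ and $x\in S_j$, give $x$ type $t\in\N_{a_j}$ and mass
$$
m=\frac{\zeta}{dMp}
$$
with probability $p\lambda(t)$. All other points get mass 0 and any allowed type. Let $Z\ge1$ be the total mass, and let $D$ be the masses divided by $Z$.

Instead of $T$ examples, we give the learner $\coh(\sqrt{100TZ}\,\ket\psi)$. In the classical case we first measure all particle numbers. Either way the learner can extract a Poisson number of independent examples, with mean at least $100T$. If there are fewer than $T$, it outputs an arbitrary hypothesis. This has probability at most $\delta'$, where $\delta'=0$ if $T=0$, and otherwise $\delta'=e^{-90T}$ by the Chernoff bound. In both cases $\delta'\le e^{-Tg}/100$.

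The coherent state is a tensor product over $x$. A point of $S$ with mass $m$ and type $t$ contributes the factor $\coh(\alpha\ket{\eta_t})$, where $\alpha^2=100Tm$. Our assumption on $T$ gives $\alpha^2\le M^{-1/3}$ in the quantum case, and $\alpha^2\le M^{-1/2}$ in the classical case. For fixed $a$, after averaging over the instance, each $x\in S_j$ contributes an independent factor $\omega_{a_j}$ (or $\widehat\omega_{a_j}$). The factors outside $S$ do not depend on $a$.

The rest of the argument has three steps.

\begin{enumerate}
\item \emph{The two possible factors at a point of $S$ have fidelity at least $\exp(-Tg/(2dM))$.}

\emph{Proof.} By Lemma~\ref{lem:site}, their squared distance is $\beta^2\le C_0p\alpha^2g=Tg/(2dM)\le1$. The fidelity is $1-\beta^2/2\ge e^{-\beta^2}$.

\item \emph{For every $a$, with probability at least $1-3\delta/2-\delta'$, the output $h$ differs from $c_a$ on at most a tenth of $S$.}

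\emph{Proof.} The learner is only judged on the sparse support of $D$. We show that it knows too little about this support to do better there than on all of $S$.

For $x\in S$, let $e_x=1_{[h(x)\ne c_a(x)]}$, and let $\xi_x$ be the mass of $x$ times its cost. Put $\widetilde\xi_x=\xi_x-\Ex[\xi_x]$ and $\Gamma=\sum_{x\in S}\widetilde\xi_xe_x$. For $x\in S_j$ we have
$$
\Ex[\xi_x]=\frac{\zeta W_{a_j}}{dM},\qquad \Ex|\widetilde\xi_x|\le\frac{2\zeta}{dM},\qquad \Ex[\widetilde\xi_x^{\,2}]\le pm^2 .
$$
Since $t_0$ has nonnegative cost, Eq.~\eqref{eq:costs} implies
\begin{equation}\label{eq:frac}
Z\cdot\err(h)\ \ge\ \Gamma+30\eps\cdot\frac1{|S|}\sum_{x\in S}e_x .
\end{equation}
Take $x\ne x'$ in $S$, and condition on their masses and types. Their two factors are each within distance $\alpha$ of the vacuum, and the other factors are independent of the conditioning. By Fact~\ref{fact:test}, the conditional expectation of $e_xe_{x'}$ is therefore within $2\alpha$ of a number that does not depend on the conditioning. As $\widetilde\xi_x$ and $\widetilde\xi_{x'}$ are independent with mean zero,
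$$
\Ex[\widetilde\xi_x\widetilde\xi_{x'}e_xe_{x'}]\le2\alpha\,\Ex|\widetilde\xi_x|\,\Ex|\widetilde\xi_{x'}| .
$$
Summing gives $\Ex[\Gamma^2]\le\zeta m+8\zeta^2\alpha\le M^{-1/6}$. By the assumption on $M$, we get $\Pr[|\Gamma|>\eps]\le\delta/4$.

Also, $Z$ has mean at most $1+\zeta$ and variance at most $\zeta m$, so $\Pr[Z>2]\le m\le\delta/4$. When $Z\le2$, the point of type $t_0$ has probability at least $1/2$, so the learner's guarantee applies. Hence with probability at least $1-3\delta/2-\delta'$ we have $\Gamma\ge-\eps$ and $Z\cdot\err(h)\le2\eps$. Now use Eq.~\eqref{eq:frac}.

\item \emph{$Tg\ge d/100$ and $Tg\ge\ln(1/(7\delta))$.}

\emph{Proof.} Suppose $Tg<d/100$. By step~1, flipping one bit of $a$ gives a state with squared fidelity at least $e^{-Tg/d}\ge0.99$ to the original one. By Fact~\ref{fact:test}, for uniformly random $a$ each $x\in S$ is mislabeled with probability at least $0.45$. But by step~2, the expected fraction of mislabeled points is at most $0.1+3\delta/2+\delta'\le0.41$. This is a contradiction.

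Next, the states for $a=0^d$ and $a=1^d$ have squared fidelity at least $e^{-Tg}$. By step~2, the majority value of $h$ on $S$ distinguishes them. Fact~\ref{fact:test} gives $3\delta+2\delta'\ge e^{-Tg}/2$, and hence $e^{-Tg}\le7\delta$.
\end{enumerate}
Step~3 implies Eq.~\eqref{eq:goal}, which proves part~1.

\paragraph{Convex models.}
For part~2, choose $\lambda$ as in the classical case, and let $g=\beta(\diag A_0,\diag A_1)^2$. The blocks are now single points, so $M=1$, and we make no assumption on $T$. Give the point of $S_j$ the average type $(a_j,\bar\eta_{a_j},\bar w_{a_j})$ from the proof of Claim~\ref{claim:convex}, and mass $\zeta\ell_{a_j}/d$. Its two possible factors are coherent states with fidelity
$$
\exp\Big(-\frac{50T\zeta}{d}\big\|\sqrt{\ell_0}\ket{\bar\eta_0}-\sqrt{\ell_1}\ket{\bar\eta_1}\big\|^2\Big)\ \ge\ e^{-Tg/(2d)},
$$
so step~1 holds. The instance is determined by $a$, so Eq.~\eqref{eq:frac} holds with $\Gamma=0$ and $Z\le2$, and step~2 follows. Step~3 is unchanged. \qed

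\section{Exponential separations}\label{sec:sep}

In this section $\eps_0>0$ is a sufficiently small absolute constant. A class that contains $0,1,x_1,1-x_1$ shatters two blocks of size $M=2^{n-1}$. For such a class, the classical lower bounds below are $\Omega(2^{n/2})$.

\subsection{Optimal treatment choice from observational data}\label{sec:treat}

\begin{theorem}\label{thm:treat}
Consider the problem of Section~\ref{sec:introtreat} with $\kappa\le1/3$, $\eps\le\eps_0$, $\delta\le1/5$, and let $d\geq1$.
\begin{enumerate}
\item If $\C$ has VC dimension $d+1$, then the quantum sample complexity is $\Theta\big(\frac{d+\log(1/\delta)}{\kappa\eps^2}\big)$. The lower bound holds even if the learner knows that $\pi_1(x)=\kappa$ for all $x$.
\item If $\C$ shatters $d+1$ blocks of size $M\ge(4/(\eps^2\delta))^6$, then the classical sample complexity is $\Omega(d\sqrt M)$.
\end{enumerate}
\end{theorem}

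\begin{proof}
The problem is a local model with observations $y=(a,r)\in\bits^2$. Its types have
$$
\ket\eta=\sqrt{\pi_0}\,\ket0\big(\sqrt{1-p_0}\ket0+\sqrt{p_0}\ket1\big)+\sqrt{\pi_1}\,\ket1\big(\sqrt{1-p_1}\ket0+\sqrt{p_1}\ket1\big),
$$
with $\pi_0,\pi_1\ge\kappa$ and cost $w=p_b-p_{1-b}\ge0$. It is symmetric under flipping $a$.

\emph{Quantum upper bound.} Let $H=\sigma_y\otimes\sigma_y$, where $\sigma_y$ is the Pauli matrix. For a real two-qubit vector $v$ we have $\bra vH\ket v=2(v_{01}v_{10}-v_{00}v_{11})$. Hence
\begin{equation}\label{eq:det}
\bra\eta H\ket\eta=2\sqrt{\pi_0\pi_1}\,\Big(\sqrt{p_0(1-p_1)}-\sqrt{p_1(1-p_0)}\Big).
\end{equation}
The squares of the two terms in brackets differ by $p_0-p_1$, and by Cauchy--Schwarz the two terms add up to at most 1. So the bracket has the sign of $p_0-p_1$ and at least its absolute value. This shows $(-1)^b\bra\eta H\ket\eta\ge\sqrt\kappa\,w$ for every type. Apply Lemma~\ref{lem:linear}.

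\emph{Quantum lower bound.} Restrict to the types with $\pi_1=\kappa$ and $p_0=1/2$. This model is convex, and it is symmetric under flipping $r$. For $\theta\le1/2$, put weight $1/2$ on each of the two types with $p_1=1/2\pm\theta$. This shows $\gq(\theta)\le\kappa(1-\sqrt{1-4\theta^2})\le4\kappa\theta^2$. Apply Theorem~\ref{thm:lower}(2).

\emph{Classical lower bound.} Consider the two types
$$
(\pi_1,p_0,p_1)=(1/3,\ 3/4,\ 1)\qquad\mbox{and}\qquad(\pi_1,p_0,p_1)=(2/3,\ 0,\ 1/4).
$$
Both have label 1 and cost $1/4$, and the average of their distributions $\eta$ is uniform on $\bits^2$. Put weight $1/4$ on each of them and on each of their mirror images. Then $\diag A_0=\diag A_1$ and $W_0+W_1=1/4$, so $\gc(\theta)=0$ for $\theta\le1/4$. Apply Theorem~\ref{thm:lower}(1).
\end{proof}

This learner needs very little from its quantum examples. The register holding $x$ may be completely dephased, and only the two qubits $a,r$ have to be coherent. If these two qubits are replaced by the maximally mixed state with probability $1-q$, then Eq.~\eqref{eq:det} is multiplied by $q$, and the upper bound grows by a factor $1/q^2$.

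\subsection{Optimal learning under covariate shift}\label{sec:shift}

Here the labels are deterministic, and the advantage comes from interference between source and target.

\begin{theorem}\label{thm:shift}
Consider the problem of Section~\ref{sec:introshift} with $B\ge3$, $\eps\le\eps_0$, $\delta\le1/10$, and let $d\geq1$.
\begin{enumerate}
\item If $\C$ has VC dimension $d$, then $O\big(\frac{B(d+\log(1/\delta))}{\eps^2}\big)$ quantum examples suffice.
\item If $\C$ shatters $d+1$ blocks of size $M\ge(4/(\eps^2\delta))^6$, then classical learners need $\Omega(d\sqrt M)$ examples, and quantum learners need $\Omega\big(\min\big\{\frac{B(d+\log(1/\delta))}{\eps^2},\,dM^{1/3}\big\}\big)$.
\end{enumerate}
\end{theorem}

The learner first merges its two kinds of examples.

\begin{lemma}\label{lem:merge}
Let $\ket{u_0},\ket{u_1}$ be unknown states, and let $\ket{\chi_\varphi}=(\ket0\ket{u_0}+e^{i\varphi}\ket1\ket{u_1})/\sqrt2$. From $T$ copies of each of $\ket{u_0}$ and $\ket{u_1}$, one can prepare the mixture of the states $\ket{\chi_\varphi}^{\otimes T}$ over a uniformly random $\varphi\in[0,2\pi)$.
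\end{lemma}

\begin{proof}
Averaging over $\varphi$ removes the cross terms between different Hamming weights of the $T$ flag qubits. So the mixture consists of the states
$$
\binom Tk^{-1/2}\sum_{z\in\bits^T:\,|z|=k}\ket z\otimes\ket{u_{z_1}}\cdots\ket{u_{z_T}},
$$
with probabilities $2^{-T}\binom Tk$. Sample $k$, and prepare the uniform superposition over strings $z$ of weight $k$. Controlled on $z$, permute the registers of $\ket{u_0}^{\otimes(T-k)}\ket{u_1}^{\otimes k}$ into the required order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
\emph{Upper bound.} Apply a Hadamard gate to the label of each source example, and append $(\ket0+\ket1)/\sqrt2$ to each target example. This gives copies of
$$
\ket{u_0}=\sum_{x,j}(-1)^{jf(x)}\sqrt{P(x)/2}\,\ket{x,j}\qquad\mbox{and}\qquad\ket{u_1}=\sum_{x,j}\sqrt{Q(x)/2}\,\ket{x,j},
$$
where $j\in\bits$. By Lemma~\ref{lem:merge}, it suffices to learn from copies of $\ket{\chi_\varphi}$ for every fixed unknown $\varphi$.

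Use a quarter of the copies for each angle $\vartheta\in\{0,\pi/2,\pi,3\pi/2\}$. On each copy measure $(x,j)$, and measure the flag in the basis $(\ket0+se^{i\vartheta}\ket1)/\sqrt2$ to get $s\in\{-1,1\}$. Then
$$
\sum_{s}s\cdot\Pr[x,j,s]=\tfrac12\cos(\varphi-\vartheta)\,(-1)^{jf(x)}\sqrt{P(x)Q(x)} .
$$
For $E\subseteq X$, let $G(E)=\sum_{x\in E}\sqrt{P(x)Q(x)}$. The promise $Q\le BP$ gives $G(E)\ge Q(E)/\sqrt B$. We have
\begin{align}
\Ex[s\,1_{[j=0]}]&=\tfrac12\cos(\varphi-\vartheta)\,G(X),\label{eq:phase}\\
\Ex[(-1)^{h(x)}s\,1_{[j=1]}]&=\tfrac12\cos(\varphi-\vartheta)\,\big(G(X)-2G(h\ne f)\big).\label{eq:score}
\end{align}
Let $\theta=\eps/(20\sqrt B)$. By Hoeffding's inequality and Theorem~\ref{thm:uc}, with probability $1-\delta$ the stated number of examples estimates all these expectations to within $\theta$, for all four angles and all $h\in\C$.

Choose the angle with the largest estimate of Eq.~\eqref{eq:phase}. Some angle has cosine at least $1/\sqrt2$, and $G(X)\ge1/\sqrt B$. So the chosen one has $\cos(\varphi-\vartheta)\ge1/\sqrt2-4\theta\sqrt B\ge1/2$. For this angle, output the $h\in\C$ with the largest estimate of Eq.~\eqref{eq:score}. Since $G(c\ne f)=0$, we get $G(h\ne f)\le4\theta$, and therefore $Q(h\ne f)\le4\theta\sqrt B\le\eps$.

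\emph{Lower bounds.} We pool source and target into a local model with $Y=\{0,1,*\}$, where $*$ marks an unlabeled target example. Put $B_0=B/3$, and let $\mathbf 1_y$ be the point mass at $y$. The set $\N_b$ consists of $(b,\mathbf 1_0,0)$ and $(b,\mathbf 1_1,0)$, which describe inputs outside the support of $Q$, and of the types
$$
t_{b,\rho}=\Big(b,\ \frac{\mathbf 1_b+\rho\,\mathbf 1_*}{1+\rho},\ \frac{\rho}{1+\rho}\Big)\qquad\mbox{for }\rho\in\{1,B_0\}.
$$
This model is symmetric under exchanging the observations 0 and 1. Take $t_0=t_{0,1}$.

Consider an instance in which an input of type $t_0$ has probability at least $1/2$. Then $\Pr[y=*]\in[1/4,3/4]$. Let $P$ and $Q$ be the distributions of $x$ given $y\ne*$ and given $y=*$. Let $f(x)$ be the unique bit in the support of $\eta_x$. Then $Q\le3B_0P=BP$, the concept $c$ agrees with $f$ on the support of $Q$, and $\err(h)\le Q(h\ne f)$. Measuring whether $y=*$ turns an example into a source or a target example, also in the quantum case. So a covariate-shift learner with $T$ examples gives an $(\eps,2\delta)$-learner for these instances with $O(T+\log(1/\delta))$ examples. For $\eps\le\eps_0$ the additive term is negligible compared to the claimed bounds. By Theorem~\ref{thm:lower}(1), it remains to show that for $\theta\le1/4$,
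$$
\gc(\theta)=0\qquad\mbox{and}\qquad\gq(\theta)=O(\theta^2/B).
$$

In both cases put weight $\theta$ on each $t_{b,B_0}$, so that $W_0+W_1\ge\theta$. Write $q=1/(1+B_0)$. For the classical modulus, add weight $\theta q$ on each $(b,\mathbf 1_{1-b},0)$. The two diagonals are then equal.

For the quantum modulus, add weight $1/8$ on each of the four types of cost 0 instead. Then $A_b=L_bL_b^{t}$, where $L_b$ has the columns
$$
\sqrt{\theta q}\,\ket b+\sqrt{\theta(1-q)}\,\ket*,\qquad\ket b/\sqrt8,\qquad\ket{1-b}/\sqrt8 .
$$
Rotate the first two columns into each other by the angle $\phi$ with $\tan\phi=\sqrt{8\theta q}$. This preserves $L_bL_b^t$, and turns them into
$$
\sqrt{\theta(1-q)}\,\cos\phi\,\ket*\qquad\mbox{and}\qquad\sqrt{1/8+\theta q}\,\ket b+\sqrt{\theta(1-q)}\,\sin\phi\,\ket* .
$$
Replacing the second of these by $\ket b/\sqrt8$ changes it by a vector of squared norm at most $2\theta^2q^2+8\theta^2q\le10\theta^2q$. After this replacement $L_bL_b^t$ no longer depends on $b$. By Fact~\ref{fact:bures}(1), $\beta(A_0,A_1)^2\le40\theta^2q=O(\theta^2/B)$.
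\end{proof}

The last estimate is tight. To see this, apply Lemma~\ref{lem:linear} with $\mu=1/\sqrt B$ and $H=\ket{v}\bra*+\ket*\bra{v}$, where $\ket v=(\ket0-\ket1)/\sqrt2$.

\subsection{Additional result: agnostic models}

Both separations assume that an optimal rule belongs to $\C$. We can say exactly what is possible without such a promise. Let $\mathcal P$ be a set of distributions on $Y$, and let $\Delta:\mathcal P\to[-1,1]$ give the gain from predicting 0 rather than 1. The \emph{agnostic model} of $(\mathcal P,\Delta)$ has the types $(b,\eta,(-1)^b\Delta(\eta))$ for all $b\in\bits$ and $\eta\in\mathcal P$. Its learners have to compete with the best concept in $\C$.

\begin{theorem}\label{thm:agnostic}
In the agnostic model of $(\mathcal P,\Delta)$, we have $\gq(\eps)>0$ for all $\eps>0$ if and only if $\Delta(\eta)=\bra\eta H\ket\eta$ on $\mathcal P$ for some real symmetric $H$. The same holds for $\gc$, with diagonal $H$.
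\end{theorem}

\begin{proof}
If $H$ exists, then $W_0+W_1=\Tr(H(A_0-A_1))\le\sqrt2\,\|H\|\,\beta(A_0,A_1)$, so the modulus is positive. If not, then $\Delta$ is not a linear function of $\proj\eta$. Hence there is a finitely supported $\mu:\mathcal P\to\R$ with $\sum_\eta\mu(\eta)\proj\eta=0$ and $\sum_\eta\mu(\eta)\Delta(\eta)>0$. Scale it so that $\sum_\eta|\mu(\eta)|=1$. Use its positive part as a weighting of $\N_0$, and its negative part as a weighting of $\N_1$. Then $A_0=A_1$ and $W_0+W_1>0$. The classical case is the same, with diagonals.
\end{proof}

So in symmetric agnostic models, classical learners can reach every accuracy independently of the domain size exactly when the gain is linear in the probabilities. Quantum learners can do so exactly when it is quadratic in the amplitudes.

For treatment choice the gain is $p_0-p_1$, which is not quadratic when $\kappa<1/2$. Indeed, a quadratic form in $\ket\eta$ can be written as $\pi_0g_0(p_0)+\pi_1g_1(p_1)+\sqrt{\pi_0\pi_1}\,g_2(p_0,p_1)$. The three coefficients are linearly independent functions of $\pi_1$, so equality with $p_0-p_1$ would force $g_0(p_0)=p_0-p_1$ for all $p_1$. Hence the promise in Theorem~\ref{thm:treat} is necessary. Without it, Theorem~\ref{thm:lower} shows that even quantum learners need $\Omega(dM^{1/3})$ examples for small enough $\eps$.

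\section{Conclusion}\label{sec:conc}

Quantum and classical sample complexity agree in the PAC and agnostic models because those models are convex. Having to succeed for all distributions is not enough to force this. In natural non-convex models, quantum examples bring the sample complexity down from exponential in $n$ to linear in the VC dimension. Such examples have to come from a coherent process: our classical lower bounds show that they cannot be manufactured from a moderate number of classical records.

Several questions remain open:
\begin{itemize}
\item When is the logarithmic factor in Theorem~\ref{thm:upper} needed for quantum learners?
\item If $\gq(\eps)=0$, how does the sample complexity grow with the block size? We do not know whether the exponent $1/3$ in Theorem~\ref{thm:lower} is ever optimal.
\item Is there a similar characterization for more than two labels, or for treatments that are chosen in several stages?
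\item Our learners make simple measurements, but then solve an empirical risk minimization problem. For which classes can the bounds of Eq.~\eqref{eq:two} be achieved in polynomial time?
\end{itemize}

\begin{thebibliography}{BEHW89}

\bibitem[AdW18]{AdW18}
S.~Arunachalam and R.~de~Wolf.
\newblock Optimal quantum sample complexity of learning algorithms.
\newblock {\em Journal of Machine Learning Research}, 19:1--36, 2018. arXiv:1607.00932.

\bibitem[Ass83]{Ass83}
P.~Assouad.
\newblock Deux remarques sur l'estimation.
\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 296:1021--1024, 1983.

\bibitem[AW21]{AW21}
S.~Athey and S.~Wager.
\newblock Policy learning with observational data.
\newblock {\em Econometrica}, 89(1):133--161, 2021.

\bibitem[BEHW89]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
\newblock Learnability and the Vapnik-Chervonenkis dimension.
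\newblock {\em Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[BJ99]{BJ99}
N.~H. Bshouty and J.~C. Jackson.
\newblock Learning DNF over the uniform distribution using a quantum example oracle.
\newblock {\em SIAM Journal on Computing}, 28(3):1136--1153, 1999.

\bibitem[BNS24]{BNS24}
S.~Bab Hadiashar, A.~Nayak, and P.~Sinha.
\newblock Optimal lower bounds for quantum learning via information theory.
\newblock {\em IEEE Transactions on Information Theory}, 70(3), 2024.

\bibitem[BU12]{BU12}
S.~Ben-David and R.~Urner.
\newblock On the hardness of domain adaptation and the utility of unlabeled target samples.
\newblock In {\em Proceedings of 23rd ALT}, pages 139--153, 2012.

\bibitem[CFR01]{CFR01}
C.~M. Caves, C.~A. Fuchs, and P.~Rungta.
\newblock Entanglement of formation of an arbitrary state of two rebits.
\newblock {\em Foundations of Physics Letters}, 14:199--212, 2001.

\bibitem[Cha26]{Cha26}
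S.~Chatterjee.
\newblock The quantum learning menagerie (a survey on quantum learning for classical concepts), 2026. arXiv:2602.01054.

\bibitem[CSS15]{CSS15}
A.~W. Cross, G.~Smith, and J.~A. Smolin.
\newblock Quantum learning robust against noise.
\newblock {\em Physical Review A}, 92:012327, 2015.

\bibitem[DL91]{DL91}
D.~L. Donoho and R.~C. Liu.
\newblock Geometrizing rates of convergence, II.
\newblock {\em The Annals of Statistics}, 19(2):633--667, 1991.

\bibitem[EHKV89]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~J. Kearns, and L.~G. Valiant.
\newblock A general lower bound on the number of examples needed for learning.
\newblock {\em Information and Computation}, 82(3):247--261, 1989.

\bibitem[FC95]{FC95}
C.~A. Fuchs and C.~M. Caves.
\newblock Mathematical techniques for quantum communication theory.
\newblock {\em Open Systems \& Information Dynamics}, 3:345--356, 1995.

\bibitem[GB23]{GB23}
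T.~Giurgica-Tiron and A.~Bouland.
\newblock Pseudorandomness from subset states, 2023. arXiv:2312.09206.

\bibitem[GZ25]{GZ25}
E.~Goldin and M.~Zhandry.
\newblock Translating between the common Haar random state model and the unitary model.
\newblock In {\em Proceedings of CRYPTO}, 2025.

\bibitem[Han16]{Han16}
S.~Hanneke.
\newblock The optimal sample complexity of PAC learning.
\newblock {\em Journal of Machine Learning Research}, 17(38):1--15, 2016.

\bibitem[HW97]{HW97}
S.~Hill and W.~K. Wootters.
\newblock Entanglement of a pair of quantum bits.
\newblock {\em Physical Review Letters}, 78:5022--5025, 1997.

\bibitem[IYM26]{IYM26}
N.~Isogai, S.~Yoshida, and M.~Murao.
\newblock Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries, 2026. arXiv:2609.38403.

\bibitem[JMW23]{JMW23}
F.~G. Jeronimo, N.~Magrafta, and P.~Wu.
\newblock Pseudorandom and pseudoentangled states from subset states, 2023. arXiv:2312.15285.

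\bibitem[JN09]{JN09}
A.~Juditsky and A.~Nemirovski.
\newblock Nonparametric estimation by convex programming.
\newblock {\em The Annals of Statistics}, 37(5A):2278--2300, 2009.

\bibitem[JY96]{JY96}
J.~Javanainen and S.~M. Yoo.
\newblock Quantum phase of a Bose-Einstein condensate with an arbitrary number of atoms.
\newblock {\em Physical Review Letters}, 76:161--164, 1996.

\bibitem[KT18]{KT18}
T.~Kitagawa and A.~Tetenov.
\newblock Who should be treated? Empirical welfare maximization methods for treatment choice.
\newblock {\em Econometrica}, 86(2):591--616, 2018.

\bibitem[LC73]{LC73}
L.~Le~Cam.
\newblock Convergence of estimates under dimensionality restrictions.
\newblock {\em The Annals of Statistics}, 1(1):38--53, 1973.

\bibitem[MN06]{MN06}
P.~Massart and \'E.~N\'ed\'elec.
\newblock Risk bounds for statistical learning.
\newblock {\em The Annals of Statistics}, 34(5):2326--2366, 2006.

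\bibitem[MT25]{MT25}
P.~Mohan and A.~Tewari.
\newblock Quantum learning theory beyond batch binary classification.
\newblock {\em Quantum}, 2025. arXiv:2302.07409.

\bibitem[NS24]{NS24}
A.~Nayak and P.~Sinha.
\newblock Proper versus improper quantum PAC learning, 2024. arXiv:2403.03295.

\bibitem[Oli26]{Oli26}
I.~C. Oliveira.
\newblock Unconditional quantum PAC learning advantage in the large error regime, 2026. arXiv:2610.23268.

\bibitem[RAV$^+$15]{RAV15}
K.~Ried, M.~Agnew, L.~Vermeyden, D.~Janzing, R.~W. Spekkens, and K.~J. Resch.
\newblock A quantum advantage for inferring causal structure.
\newblock {\em Nature Physics}, 11:414--420, 2015.

\bibitem[RR97]{RR97}
J.~M. Robins and Y.~Ritov.
\newblock Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models.
\newblock {\em Statistics in Medicine}, 16:285--319, 1997.

\bibitem[Shi00]{Shi00}
H.~Shimodaira.
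\newblock Improving predictive inference under covariate shift by weighting the log-likelihood function.
\newblock {\em Journal of Statistical Planning and Inference}, 90(2):227--244, 2000.

\bibitem[Sim96]{Sim96}
H.~U. Simon.
\newblock General bounds on the number of examples needed for learning probabilistic concepts.
\newblock {\em Journal of Computer and System Sciences}, 52(2):239--254, 1996.

\bibitem[SSG24]{SSG24}
W.~Salmon, S.~Strelchuk, and T.~Gur.
\newblock Provable advantage in quantum PAC learning.
\newblock In {\em Proceedings of 37th COLT}, 2024. arXiv:2309.10887.

\bibitem[Tal94]{Tal94}
M.~Talagrand.
\newblock Sharper bounds for Gaussian and empirical processes.
\newblock {\em The Annals of Probability}, 22(1):28--76, 1994.

\bibitem[Val84]{Val84}
L.~Valiant.
\newblock A theory of the learnable.
\newblock {\em Communications of the ACM}, 27(11):1134--1142, 1984.

\bibitem[Wat18]{Wat18}
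J.~Watrous.
\newblock {\em The Theory of Quantum Information}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
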